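\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\setlist[enumerate]{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\RD}{\mathcal R_D}
\newcommand{\RP}{\mathcal R_P}
\newcommand{\Ex}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cm}{C_{\mathrm{mul}}}
\newcommand{\ca}{C_{\mathrm{add}}}
\newcommand{\eu}{\mathrm e}
\newcommand{\xc}{x_{\mathrm{ch}}}
\newcommand{\xs}{x_{\mathrm{sig}}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\sign}{sign}

\title{Exact rates and tail probabilities for\\ self-regularized learning methods}
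\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-regularized learning methods include regularized empirical risk minimization, gradient descent, and mirror descent. Sch\"olpple, Liu and Steinwart showed that, after clipping and for a distribution-dependent hyperparameter, they learn with rate $n^{-\min\{\alpha_0,\alpha\}}$, where $\alpha_0$ reflects the growth of the loss and an $L_\infty$-embedding. We strengthen this result to a tail bound that is sharp at every confidence level. It yields the rate $n^{-\alpha}$ in expectation without any embedding or growth assumption. It holds for one hyperparameter rule that knows neither the distribution nor the confidence level, and it extends to entropy exponents larger than one. We prove that $\alpha$ is the minmax exponent under these assumptions, and that no self-regularized method has lighter worst-case tails. In particular, $n^{-\alpha_0}$ marks the end of an unavoidable range of polynomial tails, whose exponent we determine. Running the method on subsamples removes this range.
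\end{abstract}

\section{Introduction}

Given a data set $D=((x_1,y_1),\dots,(x_n,y_n))$, a loss $L$, and a Banach space $F$ of functions, many learning algorithms produce a path $(f_{D,t})_{t\in T}\subset F$ along which the empirical risk
\[
\RD(f):=\frac1n\sum_{i=1}^nL(x_i,y_i,f(x_i))
\]
is traded against the norm. Here $t$ may be a regularization parameter or a stopping time. Sch\"olpple, Liu and Steinwart \cite{SLS} observed that one inequality,
\begin{equation}\label{eq:selfreg}
\|f_{D,t}\|_F\le \cm\|g\|_F+\ca\qquad\text{for all $g\in F$ with }\RD(g)=\RD(f_{D,t}),
\end{equation}
suffices for a statistical analysis of sufficiently rich paths, and they called such methods \emph{self-regularized}. Their main result \cite[Theorem 9]{SLS} provides a hyperparameter for which the clipped predictor has excess risk at most $K\tau n^{-\min\{\alpha_0,\alpha\}}$ with probability $1-6\eu^{-\tau}$, where
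\begin{equation}\label{eq:old}
\alpha_0=\frac{2\beta}{\beta(2-\zeta q)+\zeta q},\qquad\qquad
\alpha=\frac{\beta}{\beta(2-\gamma-\vartheta+\gamma\vartheta)+\gamma}.
\end{equation}
The parameters describe the approximation error ($\beta$), the entropy ($\gamma<1$), a variance bound ($\vartheta$), the growth of the loss ($q$), and an embedding ($\zeta$). This leaves two questions. Is the exponent $\alpha_0$, which can be much smaller than $\alpha$, caused by the methods or by the proof? And can the hyperparameter, whose construction uses all five parameters, be found from the data? We answer both.

First, we define a hyperparameter $t_D$ from the training data alone. For fixed $\cm,\ca$ and all $r\ge n^{-\alpha}$, Theorem~\ref{thm:main} shows that the clipped excess risk $\Ex$ satisfies
\begin{equation}\label{eq:pi}
P^n\bigl(\Ex(f_{D,t_D})>Kr\bigr)\le K\pi_n(r),\qquad
\pi_n(r):=\eu^{-nr^{2-\vartheta}}+\Bigl(\frac{n^{-\alpha}}r\Bigr)^{\nu}\eu^{-nr^{1/\alpha_0}},
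\end{equation}
where $\nu=\beta/(\alpha\gamma(1-\beta))>1$. This contains the bound of \cite{SLS}, and it raises the exponent from $\min\{\alpha_0,\alpha\}$ to $\alpha$ in expectation and at every fixed confidence level. The theorem also covers $\gamma>1$ and does not need a convex loss.

Second, we show in Theorem~\ref{thm:lower} that $\pi_n$ is the exact worst-case tail, up to constant factors in $r$ and in the probability. The rate $n^{-\alpha}$ and the first summand are unavoidable for all learning methods. The second summand is unavoidable for \emph{every} self-regularized method, even if an oracle chooses $t$. It is specific to these methods, since by Theorem~\ref{thm:sub} it disappears when the method is run on suitable subsamples.

Section~\ref{sec:prelim} fixes notation and assumptions, and Section~\ref{sec:rule} defines $t_D$. Section~\ref{sec:stat} states the results and compares them with earlier work. The proofs are in Section~\ref{sec:proofs}, except for a deviation inequality based on standard tools, which is in Supplement~\ref{app}.

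\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a measurable space, $Y\subset\R$ is measurable, and $P$ is a distribution on $X\times Y$ with marginal $P_X$. Moreover, $F$ is a separable reproducing kernel Banach space (RKBS) of bounded measurable functions on $X$, so point evaluations are continuous. Its closed unit ball is $B_F$. We write $\E_D$ for the empirical mean and $\|\cdot\|_P,\|\cdot\|_D$ for the norms of $L_2(P),L_2(D)$. As in \cite{SLS}, $(X\times Y)^n$ carries its universally completed $\sigma$-algebra. We set $0^0:=1$.

\medskip\noindent{\bf Losses and risks.} For a measurable $L:X\times Y\times\R\to[0,\infty)$, let $L\circ f$ be the map $(x,y)\mapsto L(x,y,f(x))$. We write $\RP(f):=\E_PL\circ f$ for the risk and $\RP^*$ for its infimum over all measurable $f$. Given $M>0$, let $\widehat t:=\max\{-M,\min\{t,M\}\}$. The loss is \emph{clippable} at $M$ if $L(x,y,\widehat t\,)\le L(x,y,t)$ always holds. In this case we put
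\[
\ell_f:=L\circ\widehat f,\qquad \Ex(f):=\RP(\widehat f\,)-\RP^*,\qquad W_f:=L\circ f-\ell_f\ge0 .
\]

\begin{assumption}[\textsc{Loss and distribution (LP)}]
The loss is locally Lipschitz continuous in $t$, uniformly in $(x,y)$. It is clippable at $M$ and bounded by $B\ge1$ for $|t|\le M$. There are a Bayes function $f^*:X\to[-M,M]$ and constants $\vartheta\in[0,1]$, $V\ge1$ with
\[
\|\ell_f-\ell_{f^*}\|_P^2\le V\Ex(f)^\vartheta\qquad\text{for all measurable }f .
\]
\end{assumption}

\noindent{\bf Approximation.} The next condition follows from its namesake in \cite{SLS}, which also asks $F$ to be dense in $L_q(P_X)$.

\begin{assumption}[\textsc{Approximation error (AE)}]
For some $\beta\in(0,1]$ and $c_\beta\ge1$,
\[
\inf_{f\in F}\bigl(\lambda\|f\|_F^2+\RP(f)\bigr)-\RP^*\le c_\beta\lambda^\beta,\qquad\lambda\in(0,1].
\]
\end{assumption}

\noindent{\bf Complexity measures.} The entropy number $e_i$ of a set is the infimum of the radii for which it can be covered by $2^{i-1}$ balls centered in the set. For an operator, the set is the image of the unit ball. With independent uniform signs $\varepsilon_i$, the empirical Rademacher average of a class $\cH$ is $\Rad_D\cH:=\E_\varepsilon\sup_{h\in\cH}|\frac1n\sum_i\varepsilon_ih(x_i,y_i)|$.

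\begin{assumption}[\textsc{Entropy numbers (EN)}]
For some $\gamma\in(0,\infty)\setminus\{1\}$ and $a\ge1$,
\[
\E_{D_X\sim P_X^n}\,e_i\bigl(\mathrm{id}:F\to L_2(D_X)\bigr)\le a\,i^{-1/(2\gamma)},\qquad i,n\ge1.
\]
\end{assumption}

\begin{assumption}[\textsc{Growth and embedding (GE)}]
For some $q\ge1$, $\zeta\in(0,1]$, and $C_{\rm emb}\ge1$, we have $L(x,y,t)\le B(1+|t|^q)$ and
\[
\|f\|_{L_\infty(P_X)}\le C_{\rm emb}\|f\|_{L_q(P_X)}^{1-\zeta}\|f\|_F^\zeta,\qquad f\in F.
\]
If $\zeta<1$, there is also a $c_q\in(0,1]$ with $\RP(f)\ge c_q\|f\|_{L_q(P_X)}^q-1/c_q$ for all bounded measurable $f$.
\end{assumption}

For $\zeta=1$ the embedding inequality is automatic by the closed graph theorem.

\medskip\noindent{\bf Exponents and constants.} We define
\begin{gather*}
s:=\frac{1-\beta}{2\beta},\qquad
\kappa:=\begin{cases}2-\vartheta+\gamma\vartheta,&\gamma<1,\\ 2\gamma,&\gamma>1,\end{cases}\\
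\alpha:=\frac1{\kappa+2\gamma s},\qquad \alpha_0:=\frac1{1+\zeta qs},\qquad \nu:=\frac1{2\gamma s\alpha}=1+\frac{\kappa}{2\gamma s}.
\end{gather*}
For $\gamma<1$ this agrees with \eqref{eq:old}. Note that $\kappa\ge\max\{2\gamma,2-\vartheta\}$. For $\beta=1$, all summands involving $\nu$ are to be omitted. The letter $C$ denotes universal constants. Unless stated otherwise, $K$ depends only on the exponents and constants in the assumptions in force. Both may change from line to line.

\section{Hyperparameter selection: Definition and first properties}\label{sec:rule}

We first recall the class of methods from \cite[Definition 1]{SLS}.

\begin{definition}[Self-regularized learning]\label{def:sr}
Let $T$ be a path-connected Polish space, $\cm\ge1$, and $\ca\ge0$. A family of measurable maps $(X\times Y)^n\times T\ni(D,t)\mapsto f_{D,t}\in F$, $n\ge1$, is \emph{$(\cm,\ca)$-self-regularized} if, for every $D$,
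\begin{enumerate}[a)]
\item $t\mapsto\RD(f_{D,t})$ is continuous and has infimum $\inf_{f\in F}\RD(f)$;
\item some $t_0\in T$ satisfies $\|f_{D,t_0}\|_F\le\ca$ and $\RD(f_{D,t_0})\ge\RD(0)$;
\item \eqref{eq:selfreg} holds for all $t\in T$.
\end{enumerate}
\end{definition}

Under mild conditions, this covers regularized empirical risk minimization (RERM), gradient and mirror descent, and the proximal point algorithm, see \cite[Section 3]{SLS}.

We fix a countable dense $T_0\subset T$. By Aumann's selection principle \cite[Lemma A.3.18]{SC}, the parameter $t_0=t_0(D)$ can be chosen measurably. We call the functions $f_{D,t}$ with $t\in T_0\cup\{t_0(D)\}$ the \emph{candidates} of $D$. They compete with all of $F$ in the following sense.

\begin{lemma}\label{lem:path}
Let $L$ be continuous. For all $D$ and $g\in F$ there is a candidate $f$ with
\[
\RD(f)\le\RD(g)+1/n\qquad\text{and}\qquad\|f\|_F\le\cm(\|g\|_F+2\ca).
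\]
\end{lemma}

We choose among the candidates by pairwise comparisons. For $j\in\mathbb N_0$ and $\sigma>0$ let
\begin{align*}
\cH_j&:=\bigl\{u(\ell_f-\ell_g)/B:\ u\in[0,1],\ f,g\in \eu^jB_F\bigr\},\\
\varphi_j(\sigma)&:=\Rad_D\{h\in\cH_j:\|h\|_D\le\sigma\}+\sigma\sqrt{\frac{1+j+\ln_+(1/\sigma)}n}.
\end{align*}
The function $\varphi_j$ is positive and non-decreasing. Since $\cH_j$ is star-shaped, $\varphi_j(\sigma)/\sigma$ is non-increasing. Hence $\varphi_j$ is continuous and subadditive, there is a unique $\sigma_j>0$ with $\varphi_j(\sigma_j)=\sigma_j^2$, and
\begin{equation}\label{eq:subroot}
\varphi_j(\sigma)\le\sigma_j\max\{\sigma,\sigma_j\},\qquad\sigma>0.
\end{equation}
Let $j(f)$ be the smallest $j\in\mathbb N_0$ with $\|f\|_F\le\eu^j$, and let $c_*$ be the universal constant of Lemma~\ref{lem:dev}.

\begin{definition}[Selection rule]\label{def:rule}
For $f,g\in F$ put $h:=(\ell_f-\ell_g)/B$, $j:=\max\{j(f),j(g)\}$, and
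\[
\Psi_D(f,g):=\E_Dh+c_*\sign\bigl(j(f)-j(g)\bigr)\,\varphi_j(\|h\|_D+\sigma_j),
\]
where $\sign0:=0$. From a sequence $(f_k)\subset F$ we \emph{select} the first $f_k$ with
\[
\sup_l\Psi_D(f_k,f_l)\le\inf_{k'}\sup_l\Psi_D(f_{k'},f_l)+1/n .
\]
The hyperparameter of the function selected from the candidates of $D$ is denoted by $t_D$.
\end{definition}

Thus the function of larger norm pays a penalty, which is small if the two losses are close on the data. The map $\Psi_D$ is antisymmetric, and the suprema lie in $[0,\infty)$. All suprema involved can be taken over countable sets, so $t_D$ is measurable.

The ingredients of this rule are known. Empirical local Rademacher averages are studied in \cite{BBM,Kol}. Comparison and penalization methods that adapt to the variance bound for nested models are developed in \cite{Kol,AB}, and minimizing the supremum of an antisymmetric statistic is borrowed from $\rho$-estimation \cite{BBS}. The present form contains no confidence parameter, which we need for controlling the whole tail. We make no claim about its computational cost.

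\section{Statistical analysis: Upper and lower bounds}\label{sec:stat}

Let us outline the argument for the upper bound. We prove an oracle inequality that holds simultaneously for all comparators $g\in F$, and whose only unbounded random term is $\E_DW_g$. In \cite{SLS} and \cite[Chapter 7.4]{SC} this term is handled by Bernstein's inequality for one comparator, which produces $\alpha_0$. We use two comparators. One has a small supremum norm, and the other is as accurate as the estimation error permits. A large excess risk forces $\E_DW_g$ to be large for both. The probability of this is bounded by the product of an exponential and a polynomial factor.

\begin{theorem}\label{thm:main}
Assume \textup{(LP), (AE), (EN)}, and \textup{(GE)}. There is a constant $K$ with the following property. For a $(\cm,\ca)$-self-regularized method and $n\ge1$, let $t_D$ be as in Definition~\ref{def:rule} and
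\[
r_n:=\Bigl(\frac{\cm^{2\gamma}}n\Bigr)^{\alpha},\qquad\qquad r_n':=\Bigl(\frac{(\cm\ca)^{2\gamma}}n\Bigr)^{1/\kappa}.
\]
Then, for all $r\ge r_n$,
\begin{equation}\label{eq:main}
P^n\bigl(\Ex(f_{D,t_D})>K(r+r_n')\bigr)\le K\eu^{-nr^{2-\vartheta}}+K\Bigl(\frac{r_n}r\Bigr)^\nu\eu^{-nr^{1/\alpha_0}}.
\end{equation}
Without \textup{(GE)}, the same holds with the factor $\eu^{-nr^{1/\alpha_0}}$ omitted. In both cases,
\begin{equation}\label{eq:mean}
\E_{D\sim P^n}\Ex(f_{D,t_D})\le K(r_n+r_n').
\end{equation}
\end{theorem}

For fixed $\cm,\ca$ we have $r_n+r_n'=O(n^{-\alpha})$, and \eqref{eq:main} becomes \eqref{eq:pi}. Solving for $r$ shows that, for all $\tau\ge1$,
\begin{equation}\label{eq:quantile}
\Ex(f_{D,t_D})\le K\Bigl(r_n+r_n'+\Bigl(\frac\tau n\Bigr)^{\frac1{2-\vartheta}}+\min\Bigl\{\eu^{\tau/\nu}r_n,\Bigl(\frac\tau n\Bigr)^{\alpha_0}\Bigr\}\Bigr)
\end{equation}
with probability at least $1-\eu^{-\tau}$. Up to constants, this implies \cite[Theorem 9]{SLS}. Indeed, $2\gamma\le\kappa$ gives $r_n\le\cm n^{-\alpha}$ and
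\[
r_n'=(\cm\ca n^{-\alpha s})^{2\gamma/\kappa}n^{-\alpha}\le n^{-\alpha}+\cm\ca n^{-\alpha(1+\beta)/(2\beta)},
\]
while the remaining terms are at most $\tau n^{-\min\{\alpha_0,\alpha\}}$. For $\gamma<1$ the dependence on $\cm$ also improves from linear to sublinear.

The next theorem shows that each part of $\pi_n$ is needed.

\begin{theorem}\label{thm:lower}
Let $\beta\in(0,1]$, $\gamma\in(0,\infty)\setminus\{1\}$, $\vartheta\in[0,1]$, $q\ge1$, and $\frac{2\gamma}{2\gamma+q}\le\zeta\le1$. There are $X,Y,F$, a convex loss $L$, and a class $\mathcal P$ of distributions satisfying \textup{(LP), (AE), (EN), (GE)} with common constants, such that $F$ is dense in $L_q(P_X)$ for all $P\in\mathcal P$ and the following holds.
\begin{enumerate}[a)]
\item There is a $c>0$ such that, for every measurable learning method $D\mapsto f_D$, all $n\ge1$, and all $r\in(0,1]$,
\[
\sup_{P\in\mathcal P}P^n\bigl(\Ex(f_D)\ge cn^{-\alpha}\bigr)\ge c,\qquad
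\sup_{P\in\mathcal P}P^n\bigl(\Ex(f_D)\ge cr\bigr)\ge c\,\eu^{-nr^{2-\vartheta}}.
\]
\item Let $\beta<1$, $\cm\ge1$, and $\ca\ge0$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $r\in[n^{-\alpha},1]$, there is a $P\in\mathcal P$ for which every $(\cm,\ca)$-self-regularized method satisfies
\[
\inf_{t\in T}\Ex(f_{D,t})\ge cr\qquad\text{with probability at least}\qquad c\,\Bigl(\frac{n^{-\alpha}}r\Bigr)^\nu\eu^{-nr^{1/\alpha_0}}.
\]
\end{enumerate}
If $\gamma<1$ and $\zeta=1$, then $F$ can be taken to be a Hilbert space. If in addition $q=2$ and $\vartheta=1$, then $L$ can be taken to be the least squares loss with $Y=[-1,1]$.
\end{theorem}

The restriction on $\zeta$ is met whenever $\alpha_0<\alpha$, since this forces $\zeta q>2\gamma$. In that case, b) with $r=n^{-\alpha_0}$ shows that an error of order $n^{-\alpha_0}$ occurs with probability at least of order $n^{-\nu(\alpha-\alpha_0)}$. This has two consequences. First, taking $\tau=\ln^2n$, we see that no bound of the form ``$K\tau n^{-\alpha'}$ with probability $1-6\eu^{-\tau}$'' holds uniformly on $\mathcal P$ for an $\alpha'>\alpha_0$. A better exponent therefore requires a different dependence on $\tau$, as in \eqref{eq:quantile}. Second, the $p$th moment of $\Ex(f_{D,t_D})$ is $O(n^{-p\alpha})$ for $p<\nu$ by \eqref{eq:main}, and this cannot hold uniformly on $\mathcal P$ for any $p>\nu$.

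The bad event in b) is caused by a few rare inputs. Our last result shows that it can be avoided by running the method on parts of the data.

\begin{theorem}\label{thm:sub}
Assume \textup{(LP), (AE)}, and \textup{(EN)}, and fix a self-regularized method. For a family of subsamples of $D$, let $f_D$ be selected by $\Psi_D$ from the candidates of all these subsamples. There is a $K$, which may also depend on $\cm$ and $\ca$, such that the following holds.
\begin{enumerate}[a)]
\item Let the family consist of $k$ fixed disjoint blocks of size $\lfloor n/k\rfloor$ for each $k=1,2,4,\ldots\le n$. Then, for all $\tau\ge1$, we have $\Ex(f_D)\le K(\tau/n)^\alpha$ with probability at least $1-K\eu^{-\tau}$.
\item Fix an integer $1\le k\le n/2$ and $2k$ disjoint blocks of size $\lfloor n/(2k)\rfloor$. Let the family consist of the at most $4^k$ unions of $k$ blocks. Then $\Ex(f_D)\le K\bigl(n^{-\alpha}+(k/n)^{1/(2-\vartheta)}\bigr)$ with probability at least $1-K\eu^{-k}$.
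\end{enumerate}
\end{theorem}

Part a), an instance of classical confidence boosting \cite{HKLW,HS}, has the form of \cite[Theorem 9]{SLS} with $\alpha_0$ removed. Part b) matches both bounds in Theorem~\ref{thm:lower}\,a).

We now compare with earlier rates, see also Table~\ref{tab}. For the least squares loss and $\gamma<1$ we have
\[
\alpha=\frac\beta{\beta+\gamma},\qquad\nu=\frac{\beta+\gamma}{\gamma(1-\beta)},\qquad\text{and}\qquad\alpha_0=\beta\ \text{ if }\zeta=1.
\]
For RERM in Hilbert spaces, the exponent $\alpha$ is reached in \cite{SHS} if $\zeta(1-\beta)\le\gamma$. It is reached in \cite{FS}, without clipping and under a slightly stronger embedding, if $\zeta<\beta+\gamma$. Both papers also contain minmax lower bounds for this loss. The bound \eqref{eq:mean} needs neither condition and holds in Banach spaces. For $\beta=\gamma=1/4$ and $\zeta=1$, for instance, it replaces the rate $n^{-1/4}$ of \cite{SLS} by $n^{-1/2}$. Between these two levels, the worst-case tails of clipped kernel ridge regression and gradient descent decay exactly with the power $8/3$. In Besov spaces with integrability index below $2$, \eqref{eq:mean} removes the lower bound on the smoothness of the target that \cite[Supplement E.3]{SLS} needs for the exponent $\alpha$.

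For Lipschitz losses, such as the hinge and pinball losses, \eqref{eq:mean} removes the cap $2\beta/(1+\beta)$ from the rates in \cite[Chapter 7.4]{SC}. For $\gamma>1$ we obtain $\alpha=\beta/(\gamma(1+\beta))$, which for $\beta=1$ is the familiar exponent of minimum contrast estimators on large classes \cite{BM}. In this range \cite{SLS} only offers the smaller exponent of its Theorem 8, although that result does not use clipping.

That a fixed comparator contributes only its risk to a bound in expectation is well known from truncated least squares \cite[Chapter 11]{GKKW}. Page and Gr\"unew\"alder \cite{PG} obtain the exponent $\beta/(1+\beta)$ for clipped norm-constrained kernel least squares. Closest in spirit to Theorem~\ref{thm:lower}\,b) is \cite{MVZ}, where truncated linear least squares is shown to be optimal in expectation but not in deviation. That result concerns particular estimators and the excess risk over the best linear function, whereas ours concerns the excess over the Bayes risk and holds along the entire path of every self-regularized method.

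Finally, our lower bounds are worst-case statements about the assumptions, and the distributions depend on $n$ and $r$. For a particular loss or space better rates may hold, as \cite{FS} illustrates. We do not claim that the dependence on $\cm$ is optimal, and $\gamma=1$ is covered only by passing to a larger $\gamma$.

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|l|}\hline
Result&Entropy&Hyperparameter&Type of bound&Exponent\\\hline
\cite[Thm.~9]{SLS}&$\gamma<1$&depends on $P$&exponential tails&$\min\{\alpha_0,\alpha\}$\\\hline
\cite[Thm.~8]{SLS}&$\gamma>0$, sup-norm&depends on $P$&exp.\ tails, unclipped&$\frac{\beta}{(1+\gamma)(q+q\beta+2\beta)}$\\\hline
Thm.~\ref{thm:main}&$\gamma\ne1$&data-driven&mean, tail $\pi_n$&$\alpha$\\\hline
Thm.~\ref{thm:sub}&$\gamma\ne1$&data-driven&exp.\ tails, subsampled&$\alpha$\\\hline
\end{tabular}
\caption{Exponents of learning rates for self-regularized methods.}\label{tab}
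\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:rule} -- Hyperparameter selection}

Matching empirical risks by the intermediate value theorem is an idea from \cite{SLS}. We apply it to an arbitrary comparator in place of an RERM solution.

\begin{proof}[Proof of Lemma \ref{lem:path}]
Let $f_0:=f_{D,t_0(D)}$. If $\RD(f_0)\le\RD(g)+1/n$, take $f=f_0$. Otherwise, Definition~\ref{def:sr}\,a) and the connectedness of $T$ show that the open set
\[
\{t\in T:\RD(g)<\RD(f_{D,t})<\RD(g)+1/n\}
\]
is non-empty, so it contains some $t\in T_0$. By continuity, some $g'$ on the segment from $g$ to $f_0$ has $\RD(g')=\RD(f_{D,t})$. As $\|g'\|_F\le\|g\|_F+\ca$, the claim follows from \eqref{eq:selfreg}.
\end{proof}

\subsection{Proofs for Section \ref{sec:stat} -- Preparations}

For $R\ge0$ and $\tau\ge1$ we write
\[
\Delta(R):=\Bigl(\frac{(1+R)^{2\gamma}}n\Bigr)^{1/\kappa}+\Bigl(\frac\tau n\Bigr)^{1/(2-\vartheta)}\ \ge\ \frac1n .
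\]

\begin{proposition}\label{prop:oracle}
Assume \textup{(LP)} and \textup{(EN)}. For all $n,\tau\ge1$ there is an event $\Omega_\tau$ of probability at least $1-C\eu^{-\tau}$ on which the following statements hold.
\begin{enumerate}[a)]
\item For every $g\in F$, the candidate $f$ of Lemma~\ref{lem:path} satisfies
\[
\Ex(f)\le3\Ex(g)+2\E_DW_g+K\Delta\bigl(\cm(\|g\|_F+2\ca)\bigr).
\]
\item If $f$ is selected from any sequence $(f_k)\subset F$, then $\Ex(f)\le6\Ex(f_k)+K\Delta(\|f_k\|_F)$ for all $k$.
\end{enumerate}
In particular, on $\Omega_\tau$ we have, for all $g\in F$,
\begin{equation}\label{eq:oracle}
\Ex(f_{D,t_D})\le18\Ex(g)+12\E_DW_g+K\Delta\bigl(\cm(\|g\|_F+2\ca)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
We use the event and the notation $\theta,d_j,\bar\gamma$ of Lemma~\ref{lem:dev}. Let $R:=\cm(\|g\|_F+2\ca)$ in a) and $R:=\|f_k\|_F$ in b). Let $j\in\mathbb N_0$ be minimal with $R\le\eu^j$. If $d_j>1$ or $\theta>1$, then $K\Delta(R)\ge B$ and there is nothing to prove. So assume $d_j,\theta\le1$.

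For arbitrary $f,g\in F$ put $h:=(\ell_f-\ell_g)/B$ and $S:=\Ex(f)+\Ex(g)$. By (LP), $\|h\|_P\le2\sqrt VS^{\vartheta/2}$. Moreover,
\[
d_j^2\le d_j^{(2+2\bar\gamma)/(2-\vartheta(1-\bar\gamma))}=(\eu^{2\gamma j}/n)^{1/\kappa},\qquad \theta^2\le\theta^{2/(2-\vartheta)}.
\]
Young's inequality and \eqref{eq:dev2} therefore give
\begin{align}
Bc_*(\theta\|h\|_P+\theta^2)&\le S/4+K\Delta(R)&&\text{for all }f,g\in F,\label{eq:y1}\\
2Bc_*\varphi_j(\|h\|_D+\sigma_j)&\le S/4+K\Delta(R)&&\text{for all }f,g\in\eu^jB_F.\label{eq:y2}
\end{align}

a) Both $f$ and $g$ lie in $\eu^jB_F$. By \eqref{eq:dev1}, \eqref{eq:y1}, and \eqref{eq:y2},
\[
\Ex(f)-\Ex(g)\le\E_D(\ell_f-\ell_g)+S/2+K\Delta(R).
\]
In addition, $\E_D\ell_f\le\RD(f)\le\E_D\ell_g+\E_DW_g+1/n$. Rearranging yields a).

b) Put $g:=f_k$, so that $j=j(g)$. We claim that all $f'\in F$ satisfy
\begin{equation}\label{eq:test}
B\Psi_D(f',g)\ge\tfrac12\Ex(f')-\tfrac32\Ex(g)-K\Delta(R).
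\end{equation}
If $j(f')>j$, the penalty in $\Psi_D(f',g)$ is positive and cancels the first term in \eqref{eq:dev1} for $\cH_{j(f')}$, so \eqref{eq:y1} suffices. If $j(f')\le j$, we apply \eqref{eq:dev1} in $\cH_j$. Its first term and the penalty are together controlled by \eqref{eq:y2}, and the rest by \eqref{eq:y1}. This proves \eqref{eq:test}. By antisymmetry, $B\sup_l\Psi_D(g,f_l)\le\frac32\Ex(g)+K\Delta(R)$. The selected $f$ thus has $B\Psi_D(f,g)\le\frac32\Ex(g)+K\Delta(R)$, and \eqref{eq:test} with $f'=f$ gives b).
\end{proof}

We also need a family of comparators. For $\epsilon\in(0,1]$, Assumption (AE) with $\lambda=\epsilon^{1/\beta}$ provides a $g_\epsilon\in F$ with
\begin{equation}\label{eq:comp}
\|g_\epsilon\|_F\le\sqrt{2c_\beta}\,\epsilon^{-s},\qquad\qquad\Ex(g_\epsilon)+\E_PW_{g_\epsilon}=\RP(g_\epsilon)-\RP^*\le2c_\beta\epsilon .
\end{equation}

\subsection{Proofs for Section \ref{sec:stat} -- Theorems \ref{thm:main} and \ref{thm:sub}}

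\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\Ex\le B$, we may assume $r\le1$. Put $\tau:=nr^{2-\vartheta}$, which is at least $1$ because $\alpha(2-\vartheta)\le1$. If $\beta<1$, let $\epsilon:=r(r_n/r)^\nu\le r$. Then
\[
\frac{\cm^{2\gamma}\epsilon^{-2\gamma s}}n=r_n^{1/\alpha}\,r^{-2\gamma s}\Bigl(\frac r{r_n}\Bigr)^{1/\alpha}=r^\kappa .
\]
If $\beta=1$, the left-hand side is at most $r^\kappa$ for every $\epsilon\in(0,r]$, and we let $\epsilon\to0$ at the end. Applying \eqref{eq:oracle} to $g_r$ and to $g_\epsilon$, we obtain on $\Omega_\tau$
\begin{equation}\label{eq:two}
\Ex(f_{D,t_D})\le K(r+r_n')+12\min\{\E_DW_{g_r},\E_DW_{g_\epsilon}\}.
\end{equation}
By Markov's inequality, $P^n(\E_DW_{g_\epsilon}>r)\le2c_\beta\epsilon/r$. This proves the tail bound without (GE). Integrating it gives \eqref{eq:mean}, since $\nu>1$ and $\int_0^\infty\eu^{-nr^{2-\vartheta}}dr\le n^{-1/(2-\vartheta)}\le r_n$.

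Now assume (GE). If $\zeta<1$, then $\RP(g_r)\le B+2c_\beta$ implies $\|g_r\|_{L_q(P_X)}\le K$. As in \cite{SLS}, it follows for all $\zeta$ that $\|g_r\|_{L_\infty(P_X)}\le Kr^{-\zeta s}$. Hence $W_{g_r}\le b:=K_1r^{-\zeta qs}$ almost surely, for a constant $K_1\ge2c_\beta$. Write $U_i:=W_{g_r}(x_i,y_i)$ and $V_i:=W_{g_\epsilon}(x_i,y_i)$. Then $\eu^{U_i/b}\le\eu$, and $\eu^u\le1+2u$ on $[0,1]$ gives $\E\eu^{U_i/b}\le\eu^{2K_1r/b}$. As $V_i$ is independent of $(U_l)_{l\ne i}$, we find
\begin{align*}
P^n\Bigl(\sum_iU_i>3K_1nr,\ \sum_iV_i>nr\Bigr)
&\le\frac{\eu^{-3K_1nr/b}}{nr}\sum_{i=1}^n\E\bigl(V_i\eu^{U_i/b}\bigr)\prod_{l\ne i}\E\eu^{U_l/b}\\
&\le2\eu c_\beta\,\frac\epsilon r\,\eu^{-K_1nr/b}=2\eu c_\beta\,\frac\epsilon r\,\eu^{-nr^{1/\alpha_0}}.
\end{align*}
Together with \eqref{eq:two} this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Let $D'$ be a fixed subsample of size $m$, let $r:=m^{-\alpha}$, and let $\tau'\ge1$. Note that $(r^{-2\gamma s}/m)^{1/\kappa}=r$. By Proposition~\ref{prop:oracle}\,a) for $D'$, with probability at least $1-C\eu^{-\tau'}$ some candidate $f$ of $D'$ has
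\begin{equation}\label{eq:subs}
\|f\|_F\le Kr^{-s},\qquad\Ex(f)\le K\bigl(r+\E_{D'}W_{g_r}+(\tau'/m)^{1/(2-\vartheta)}\bigr).
\end{equation}
If $D'$ belongs to the family, Proposition~\ref{prop:oracle}\,b) for $D$ and $m\le n$ then give, on $\Omega_\tau$,
\begin{equation}\label{eq:subsel}
\Ex(f_D)\le6\Ex(f)+K\bigl(r+(\tau/n)^{1/(2-\vartheta)}\bigr).
\end{equation}

a) We may assume $\tau\le n/2$. Consider the $k$ blocks for the power of two $k\in[\tau,2\tau)$. They have size $m\ge n/(4\tau)$. By \eqref{eq:subs} with a large constant $\tau'$ and Markov's inequality, each block has a candidate with $\|f\|_F\le Kr^{-s}$ and $\Ex(f)\le Kr$ with probability at least $1-1/\eu$. By independence, some block has one with probability at least $1-\eu^{-k}$. Now use \eqref{eq:subsel}.

b) The unions have size $m\ge n/4$. Call a block bad if its mean of $W_{g_r}$ exceeds $8\eu c_\beta r$, which has probability at most $1/(4\eu)$. The probability of $k$ or more bad blocks is at most $\binom{2k}k(4\eu)^{-k}\le\eu^{-k}$. Outside this event, some union $D'$ contains no bad block. Moreover, \eqref{eq:subs} with $\tau'=3k$ holds for all unions with probability at least $1-C4^k\eu^{-3k}\ge1-C\eu^{-k}$. Now use \eqref{eq:subsel} with $\tau=k$.
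\end{proof}

\subsection{Proofs for Section \ref{sec:stat} -- Theorem \ref{thm:lower}}

We first collect the building blocks common to both parts. The class $\mathcal P$ consists of all distributions constructed below.

\paragraph{Space and loss.} Let $F$ be the space of null sequences with the supremum norm, and let $X:=B_{\ell_1}$. If $\gamma<1$ and $\zeta=1$, we may alternatively take $F:=\ell_2$ and $X:=B_{\ell_2}$. In both cases $f(x):=\langle f,x\rangle$, and $|x|$ denotes the dual norm of $x$. All marginals below have finite, linearly independent support, so $F$ is dense in $L_q(P_X)$.

Let $\psi(u):=\max\{u,2^{1-q}u^q\}$, which equals $u$ on $[0,2]$. We call this case (A). If $\gamma<1$, $\zeta=\vartheta=1$, and $q=2$, we may alternatively take $\psi(u):=u^2$, which is case (LS). In both cases
\begin{equation}\label{eq:psi}
\psi(u)\ge2^{1-q}u^q,\qquad\lambda\psi(u)\le\psi(\lambda u)\le\lambda^q\psi(u),\qquad u\ge0,\ \lambda\ge1.
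\end{equation}
Put $L(y,t):=\psi(|y-t|)$ for $y\in[-1,1]$. If $\zeta<1$, we add a label $2$ with $L(2,t):=\psi((|t|-1)_+)$. This loss is convex, locally Lipschitz, clippable at $1$, and $4$-Lipschitz on $[-1,1]$. It satisfies $4^{1-q}|t|^q-1\le L(y,t)\le2(1+|t|^q)$, so we can take $B=4$ and $c_q=4^{1-q}$.

\paragraph{Noisy labels.} Let $\rho\in(0,1]$, $\delta\in(0,1/2]$, and $\omega:=\rho/\delta$. We require $\omega\le\rho^{\vartheta/2}$, and $\omega=\delta$ in case (LS). For $\sigma\in\{-1,0,1\}$, let $\xi$ equal $\sigma$ with probability $\delta$ and be a uniform sign otherwise. Let $Q_\sigma$ be the law of $\omega\xi$ in case (A) and of $\xi$ in case (LS). The optimal prediction for $Q_\sigma$ is $\sigma\omega$, and $t\in[-1,1]$ has conditional excess risk
\[
\cC(t)=\delta|t-\sigma\omega|+(1-\delta)(|t|-\omega)_+\quad\text{in (A)},\qquad\cC(t)=(t-\sigma\omega)^2\quad\text{in (LS)}.
\]
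Let $\tilde t$ be $t$ clipped at $\omega$ in (A) and at $1$ in (LS). For these labels, passing to $\tilde t$ does not increase the loss, and
\begin{equation}\label{eq:calib}
\cC(t)\ge\frac\rho{2\omega^2}(\tilde t-\sigma\omega)^2 .
\end{equation}
Moreover, $u:=|t-\sigma\omega|$ satisfies $u^2\le16\,\cC(t)^\vartheta$. This is clear in (LS). In (A), if $u\le4\omega$, then $u^2\le16\omega^2\min\{1,\cC(t)/\rho\}\le16\,\cC(t)^\vartheta$. If $u>4\omega$, then $\cC(t)\ge u/2$, so $u^2\le4\min\{1,\cC(t)\}$. The conditional second moment of the excess loss is thus at most $256\,\cC(t)^\vartheta$. The same bound holds at inputs with a deterministic label, where the excess loss is a constant in $[0,4]$. By Jensen's inequality, all distributions below satisfy (LP) with $V=256$.

Put $A:=2^{16}$ and $\delta_0:=2^{-11}$. For $\rho\le\delta_0^2$, the \emph{standard choice} is $\delta:=\rho^{1-\vartheta/2}$ if $\gamma<1$ and $\delta:=\delta_0$ if $\gamma>1$. It meets the above requirements, and
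\begin{equation}\label{eq:std}
\delta\le\delta_0,\qquad\omega^{2\gamma}\delta^2=c_\gamma\rho^\kappa,\qquad\text{where }c_\gamma:=\max\{1,\delta_0^{2-2\gamma}\}.
\end{equation}

\paragraph{Noisy inputs.} With unit vectors $\mathbf e_1,\dots,\mathbf e_m$, put $w_i:=m^{1/2-1/(2\gamma)}\mathbf e_i$ if $F=\ell_2$ and $w_i:=m^{-1/(2\gamma)}\mathbf e_i$ otherwise. An element of $F$ that is supported on these coordinates and takes values $\pm\omega$ at all $w_i$ has norm $\omega m^{1/(2\gamma)}$.

Suppose that $P_X$ has mass at most $1/m$ at each $w_i$ and that its other atoms $x_1',x_2',\dots$ satisfy $|x_k'|\le4\cdot2^{-k/2}$. We claim that (EN) holds with $a$ depending only on $\gamma$. Consider the restriction map from $F$ to $L_2(P_X)$ if $F=\ell_2$, and to $L_\infty(P_X)$ otherwise. It is the sum of an operator of rank $m$ and norm at most $m^{-1/(2\gamma)}$ and of rank-one operators of norms at most $|x_k'|$. Its approximation numbers are therefore $O(i^{-1/(2\gamma)})$. By Carl's inequality \cite[Theorem 3.1.1]{CS}, so are its entropy numbers. This settles the case of $L_\infty(P_X)$. In the Hilbert case, such a bound in $L_2(P_X)$ implies (EN) by \cite[Corollary 7.31]{SC}.

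Finally, every atom $x$ and every $f$ with $\|f\|_F=1$ satisfy
\begin{equation}\label{eq:atom}
|f(x)|\le|f(x)|^\zeta P_X(\{x\})^{-\frac{1-\zeta}q}\|f\|_{L_q(P_X)}^{1-\zeta},\qquad\qquad|f(x)|\le|x|.
\end{equation}
If $\zeta<1$ and $P_X(\{w_i\})\ge1/(8m)$, this gives the embedding inequality at $w_i$ with constant $8$, because $(1-\zeta)/q\le\zeta/(2\gamma)$. For $\zeta=1$ the embedding inequality holds everywhere with constant $1$.

\begin{proof}[Proof of Theorem \ref{thm:lower}\,a)]
We use Assouad's method, see \cite[Chapter 2]{Tsy}. For $\sigma\in\{\pm1\}^m$, let $P_\sigma$ have the uniform marginal on $w_1,\dots,w_m$ and the label law $Q_{\sigma_i}$ at $w_i$. Suppose that $\omega m^{1/(2\gamma)}\le\rho^{-s}$. Then (AE) holds with $c_\beta=1$. Indeed, for $\lambda^\beta\ge\rho$ we use $f=0$, whose excess risk is $\rho$. Otherwise we use the Bayes function and $\lambda\rho^{-2s}\le\lambda^\beta$.

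By \eqref{eq:calib}, each index with $\sigma_if_D(w_i)\le0$ contributes at least $\rho/(2m)$ to $\Ex(f_D)$. If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback--Leibler divergence of $P_\sigma^n$ and $P_{\sigma'}^n$ is $\frac nm\delta\ln\frac{1+\delta}{1-\delta}\le4n\delta^2/m$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy}, every test between them has average error probability at least $\frac14\eu^{-4n\delta^2/m}$. Averaging over $\sigma$, we find a $\sigma$ for which the expected fraction of such indices is at least $\frac14\eu^{-4n\delta^2/m}$.

The choice $m=1$, $\rho=r/4$, $\delta=\rho^{1-\vartheta/2}$ proves the second inequality. For the first, make the standard choice with $\rho=c_1n^{-\alpha}$, and let $m:=\lfloor(\rho^{-s}/\omega)^{2\gamma}\rfloor\ge1$. By \eqref{eq:std}, $m\ge\delta^2\rho^{-1/\alpha}/(2c_\gamma)\ge2n\delta^2$ if $c_1$ is small. The expected fraction then exceeds $1/30$. Hence the fraction is at least $1/60$ with probability at least $1/60$, and in this case $\Ex(f_D)\ge\rho/120$.
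\end{proof}

The idea for b) is as follows. A signal can be represented in several ways, and each inexpensive representation has a spike at a rare input. If all these inputs occur often enough in $D$, only a very expensive representation is compatible with a small empirical risk. The same empirical risk can be reached with a smaller norm by fitting noise, so \eqref{eq:selfreg} excludes this representation.

\begin{proof}[Proof of Theorem \ref{thm:lower}\,b)]
Let $\varepsilon:=1/(32\cm)$ and $\rho:=c_1r$. We take $c_1$ sufficiently small and then $n_0$ sufficiently large. In this proof $K$ may depend on $\cm$ and $\ca$, but not on $c_1$, $n$, or $r$.

\emph{Step 1: The distribution.} Make the standard choice and put $m:=\lceil An\delta^2\rceil$. Since $\beta<1$, we have $\alpha(2-\vartheta)<1$. Thus $n\delta^2\ge1$ for $n\ge n_0$, and $A\le m\le2An\delta^2\le n/32$.

Let $R_0:=\rho^{-s}$. Let $J\in\mathbb N_0$ be minimal such that $k:=2^J$ satisfies $k\psi(\varepsilon R_0^\zeta/4)\ge2n\rho$, and define $H_0$ by $k\psi(H_0/4)=2n\rho$. By \eqref{eq:psi},
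\begin{equation}\label{eq:k}
H_0\le\varepsilon R_0^\zeta,\qquad\qquad k\le1+Kn\rho^{1/\alpha_0}\le n/4 .
\end{equation}
Put $\Lambda:=5(\cm+\ca)(2Ac_\gamma nr^{1/\alpha})^{1/(2\gamma)}\ge5(\cm+\ca)$ and $R_{J+1}:=\Lambda8^{(J+1)/\zeta}R_0$. For $0\le j\le J$ define
\[
k_j:=2^{-j}k,\qquad H_j:=4^jH_0,\qquad R_j:=8^{j/\zeta}R_0,\qquad p_j:=R_{j+1}^{-1/s}/\psi(H_j).
\]
By \eqref{eq:psi} we have $2n\rho\le k_j\psi(H_j)\le4^{q(j+1)}2n\rho$. Consequently,
\begin{equation}\label{eq:pj}
\frac{np_j}{k_j}\le\frac12,\qquad\frac{np_j}{2k_j}\ge\eu^{-K(j+1)}\ \ (j<J),\qquad\frac{np_J}{2k_J}\ge\eu^{-K(J+1)}\Lambda^{-1/s}.
\end{equation}
In particular, $p:=\sum_jp_j\le k/n\le1/4$.

Define $b$ by $\psi(b)=\rho$, and fix $\varepsilon'\in(0,1/R_J]$ with $(2\varepsilon'H_j)^\zeta\le p_j^{(1-\zeta)/q}$ for all $j\le J$. Using further distinct unit vectors $\mathbf e_0,\mathbf e_j',\mathbf e_j''$, we define the inputs
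\[
\xc:=\mathbf e_0,\qquad\xs:=b\sum_{j=0}^{J+1}\frac{\mathbf e_j'}{R_j},\qquad o_j:=\frac{H_j\mathbf e_j'}{R_j},\qquad v_j:=\frac{\mathbf e_j'}{R_j}+\varepsilon'\mathbf e_j''\qquad(0\le j\le J).
\]
For small $c_1$ we have $R_0\ge2/\varepsilon$, and then $|\xs|\le\varepsilon$ and $|o_j|,|v_j|\le\varepsilon2^{-j}$. Since $m\to\infty$ uniformly in $r$, also $|w_i|\le\varepsilon$ for $n\ge n_0$. For $f\in F$ we write $z_j:=\langle f,\mathbf e_j'\rangle/R_j$, so that
\begin{equation}\label{eq:z}
f(\xs)=b\sum_{j=0}^{J+1}z_j,\qquad f(o_j)=H_jz_j,\qquad\|f\|_F\ge R_j|z_j| .
\end{equation}
Let $Q$ put mass $1/(4m)$ on each $w_i$, with label law $Q_0$, and mass $1/4$ on $(\xs,b)$. If $\zeta<1$, it also puts mass $2^{-j}/8$ on each $(v_j,2)$. The remaining mass, at least $1/4$, goes to $(\xc,0)$. Finally, $P$ is $(1-p)Q$ plus point masses $p_j$ at $(o_j,0)$.

\emph{Step 2: The assumptions.} Only (AE) and the embedding inequality for $\zeta<1$ remain to be checked. Let $\epsilon:=\lambda^\beta$. If $\epsilon\ge\rho$, we use $f=0$, whose excess risk is at most $\rho$. Otherwise, let $j\le J+1$ be maximal with $R_j\le\epsilon^{-s}$ and take $f:=R_j\mathbf e_j'$. Then $\lambda\|f\|_F^2\le\epsilon$. The unclipped excess risk of $f$ is $p_j\psi(H_j)=R_{j+1}^{-1/s}<\epsilon$ if $j\le J$, and it is $0$ if $j=J+1$. So (AE) holds with $c_\beta=2$.

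Now let $\zeta<1$ and $\|f\|_F=1$. The inputs $\xc,\xs$ have mass at least $1/8$, while $v_j$ has mass at least $2^{-j}/16$ and $|v_j|^\zeta\le(2/R_j)^\zeta\le2\cdot8^{-j}$. At these inputs \eqref{eq:atom} gives the embedding inequality with constant $32$. If $|z_j|<2\varepsilon'$, the same follows at $o_j$ from \eqref{eq:atom} and the choice of $\varepsilon'$. Otherwise, $|z_j|\le2|f(v_j)|\le32\cdot2^j\|f\|_{L_q(P_X)}$. Together with $|z_j|\le1/R_j$ and $2^jH_j\le R_j^\zeta$, this gives
\[
|f(o_j)|=H_j|z_j|\le32\cdot2^jH_jR_j^{-\zeta}\|f\|_{L_q(P_X)}^{1-\zeta}\le32\|f\|_{L_q(P_X)}^{1-\zeta}.
\]

\emph{Step 3: The bad event.} Let $E$ be the event that every $o_j$ occurs exactly $k_j$ times in $D$. Put $n':=n-\sum_jk_j\ge n/2$. The multinomial formula, \eqref{eq:pj}, $k_J=1$, and $\sum_j(j+1)k_j\le4k$ yield
\[
P^n(E)\ge(1-p)^n\prod_{j=0}^J\Bigl(\frac{np_j}{2k_j}\Bigr)^{k_j}\ge\eu^{-Kk}\Lambda^{-1/s}.
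\]
Now $\Lambda^{-1/s}$ is a constant multiple of $(n^{-\alpha}/r)^\nu$. By \eqref{eq:k}, we obtain for small $c_1$
\begin{equation}\label{eq:PE}
P^n(E)\ge K^{-1}(n^{-\alpha}/r)^\nu\eu^{-nr^{1/\alpha_0}}.
\end{equation}

Conditionally on $E$ and on the positions of the $o_j$, the other $n'$ observations are independent with law $Q$. Let $S_i$ be the sum of the variables $\xi$ over the observations at $w_i$. In case (A), let $Z$ be $\omega/n$ times the number of observations at $w_1,\dots,w_m$ with $\xi=0$. In case (LS), let $Z:=\omega^2$. With $\eta$ defined by $32\sqrt{2A\eta}=1/10$, put
\[
G:=\sup\Bigl\{\frac1n\sum_{i=1}^m\sum_{l:x_l=w_i}\bigl(L(y_l,0)-L(y_l,t_i)\bigr):\ t\in[-1,1]^m,\ \sum_it_i^2\le16\eta m\omega^2\Bigr\}\ge0 .
\]
We claim that each of the following events has conditional probability at least $0.9$:
\begin{equation}\label{eq:four}
\xc\text{ occurs at least }n/16\text{ times},\qquad Z\le10\rho,\qquad\sum_i|S_i|\ge\frac{\sqrt{mn}}{16},\qquad G\le\rho .
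\end{equation}
The first follows from Chebyshev's inequality for $n\ge n_0$, and the second from $\E Z\le\rho$. For the third, note that $\mu:=\E S_i^2=n'(1-\delta)/(4m)\ge n/(16m)\ge1$ and $\E S_i^4\le\mu+3\mu^2\le4\mu^2$. H\"older's inequality gives $\E|S_i|\ge\sqrt\mu/2$, so $\sum_i|S_i|$ has mean at least $\sqrt{mn}/8$. One observation changes this sum by at most $2$, so its variance is at most $n$ by the Efron--Stein inequality. The failure probability is thus at most $256/m$. For the fourth, the summands of $G$ have non-positive means. Symmetrization, contraction with Lipschitz constant $4$, and the Cauchy--Schwarz inequality then give
\[
\E G\le\frac8n\sqrt{16\eta m\omega^2}\,\sqrt n\le32\sqrt{2A\eta}\,\rho=\rho/10 ,
\]
and Markov's inequality applies. In view of \eqref{eq:PE}, it suffices to show $\Ex(f_{D,t})>\eta\rho$ for all $t$ whenever $D\in E$ satisfies \eqref{eq:four}.

\emph{Step 4: No hyperparameter is good.} Let $g\in F$ be supported on the coordinates $\mathbf e_1,\dots,\mathbf e_m$, with $g(w_i)=\omega$ if $S_i\ge0$ and $g(w_i)=-\omega$ otherwise. Predicting $\pm\omega$ instead of $0$ at $w_i$ changes the loss by $\mp\omega\xi+\omega\mathbf 1_{\{\xi=0\}}$ in (A) and by $\mp2\omega\xi+\omega^2$ in (LS). Hence
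\begin{equation}\label{eq:overfit}
\RD(g)-\RD(0)\le Z-\frac\omega n\sum_i|S_i|\le10\rho-\frac{\sqrt A}{16}\rho=-6\rho .
\end{equation}
By \eqref{eq:std}, $\|g\|_F^{2\gamma}=\omega^{2\gamma}m\le2Ac_\gamma n\rho^\kappa\le R_0^{2\gamma}\,2Ac_\gamma nr^{1/\alpha}$. The definition of $\Lambda$ thus gives
\begin{equation}\label{eq:gnorm}
\cm\|g\|_F+\ca\le\Lambda R_0/5 .
\end{equation}

Suppose that some $f=f_{D,t}$ has $\Ex(f)\le\eta\rho$. Since $\xc$ and $\xs$ have mass at least $1/8$, $\psi(b/2)\ge\rho/4$, and $\eta<1/32$, we get $|f(\xc)|\le1$ and $f(\xs)>b/2$. By \eqref{eq:z} there is an index $j_*\le J+1$ with $z_{j_*}\ge2^{-j_*-2}$. Therefore
\begin{equation}\label{eq:fnorm}
\|f\|_F\ge R_0/4,\qquad\text{and}\qquad\|f\|_F\ge\Lambda R_0/4\ \text{ if }j_*=J+1 .
\end{equation}

Assume first that $\RD(f)\ge\RD(0)$. Then $\RD(u\mathbf e_0)=\RD(f)$ for some $u\ge0$. On the support of $P_X$ we have $|f|\le1+\varepsilon\|f\|_F$, and so
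\[
\psi(u/16)\le\psi(u)/16\le\RD(u\mathbf e_0)=\RD(f)\le\psi(2+\varepsilon\|f\|_F).
\]
Now \eqref{eq:selfreg} yields $\|f\|_F\le\cm(32+16\varepsilon\|f\|_F)+\ca$, that is, $\|f\|_F\le64\cm+2\ca$. This contradicts \eqref{eq:fnorm} if $c_1$ is small.

Hence $\RD(f)<\RD(0)$. By \eqref{eq:calib}, the clipped values $t_i:=\widetilde{f(w_i)}$ satisfy $\frac1{8m}\sum_i\frac{\rho}{2\omega^2}t_i^2\le\eta\rho$, so they are admissible in the definition of $G$. Compared with the zero function, $f$ therefore gains at most $\rho$ in empirical risk at the $w_i$. It gains at most $\psi(b)=\rho$ at $\xs$, and at all other inputs the zero function has no loss. Consequently,
\begin{equation}\label{eq:gain}
\RD(0)>\RD(f)\ge\RD(0)-2\rho+\frac1n\sum_{j=0}^Jk_j\psi(H_j|z_j|).
\end{equation}
If $j_*\le J$, then $k_{j_*}\psi(H_{j_*}z_{j_*})\ge2^{-j_*}k\,\psi(2^{j_*}H_0/4)\ge2n\rho$, which contradicts \eqref{eq:gain}. So $j_*=J+1$. By \eqref{eq:overfit} and \eqref{eq:gain}, $\RD(f)=\RD(ug)$ for some $u\in[0,1]$. Then \eqref{eq:selfreg} and \eqref{eq:gnorm} give $\|f\|_F\le\Lambda R_0/5$, which contradicts \eqref{eq:fnorm}.
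\end{proof}

\appendix
\section{A Uniform Deviation Inequality}\label{app}

This supplement shows that the penalty in Definition~\ref{def:rule} dominates the empirical process and has the expected size. The technique is the localization of \cite{BBM,Kol}. We use the following known facts about a pointwise separable, symmetric class $\cH\ni0$ of functions with $|h|\le1$ and $\|h\|_P\le\sigma$.

First, for $x>0$, with probability at least $1-C\eu^{-x}$ we have
\begin{align}
\sup_{h\in\cH}\Bigl(|\E_Ph-\E_Dh|+\bigl|\|h\|_P^2-\|h\|_D^2\bigr|\Bigr)&\le C\Bigl(\Rad_D\cH+\sigma\sqrt{\frac xn}+\frac xn\Bigr),\label{eq:tal}\\
\Rad_D\cH&\le C\Bigl(\E\Rad_D\cH+\frac xn\Bigr).\label{eq:radconc}
\end{align}
Here \eqref{eq:tal} is \cite[Theorem 2.1]{BBM} for $\cH$ and for its squares, combined with the contraction inequality, and \eqref{eq:radconc} is \cite[Lemma A.4]{BBM}.

Second, if $\E e_i(\cH,L_2(D))\le a'i^{-1/(2\gamma)}$ for all $i$ and some $a'\ge1$, then
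\begin{equation}\label{eq:dudley}
\E\Rad_D\cH\le K\begin{cases}\max\bigl\{(a')^\gamma\sigma^{1-\gamma}n^{-1/2},\ ((a')^{2\gamma}/n)^{1/(1+\gamma)}\bigr\},&\gamma<1,\\ a'n^{-1/(2\gamma)},&\gamma>1.\end{cases}
\end{equation}
The first case is \cite[Theorem 7.16]{SC}. The second follows by taking expectations in Dudley's chaining bound $\Rad_D\cH\le C(e_{2^N}+n^{-1/2}\sum_{i=0}^N2^{i/2}e_{2^i})$, where $e_i=e_i(\cH,L_2(D))$ and $n\le2^N<2n$.

\begin{lemma}\label{lem:dev}
Assume \textup{(LP)} and \textup{(EN)}. For $n,\tau\ge1$ put
\[
\theta:=\sqrt{\tau/n},\qquad\bar\gamma:=\min\{\gamma,1\},\qquad d_j:=\bigl(\eu^jn^{-1/(2\gamma)}\bigr)^{\bar\gamma/(1+\bar\gamma)}.
\]
There are a universal constant $c_*$ and an event $\Omega_\tau$ of probability at least $1-C\eu^{-\tau}$ on which all $j\in\mathbb N_0$ and $h\in\cH_j$ satisfy
\begin{equation}\label{eq:dev1}
|\E_Ph-\E_Dh|\le c_*\varphi_j(\|h\|_D+\sigma_j)+c_*(\theta\|h\|_P+\theta^2)
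\end{equation}
and, provided that $d_j\le1$ and $\theta\le1$,
\begin{equation}\label{eq:dev2}
\varphi_j(\|h\|_D+\sigma_j)\le K\bigl(d_j^{1+\bar\gamma}\|h\|_P^{1-\bar\gamma}+d_j^2+\theta^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $j,l\in\mathbb N_0$ let $\cH_{j,l}:=\{h\in\cH_j:\|h\|_P\le\eu^{-l}\}$. Let $\Omega_\tau$ be the event that \eqref{eq:tal} and \eqref{eq:radconc} hold for every $\cH_{j,l}$ with $x=\tau+j+l$. A union bound gives the stated probability. Fix $j$ and put $w:=\sigma_j+\theta$.

For $u\ge w$, let $l=l(u)\in\mathbb N_0$ be maximal with $\eu^{-l}\ge\min\{u,1\}$. Then $\cH_{j,l}$ contains all $h\in\cH_j$ with $\|h\|_P\le u$, and we have $\eu^{-l}\le\eu u$ and $l\le\ln_+(1/u)$. By \eqref{eq:subroot},
\begin{equation}\label{eq:weights}
\sqrt{(j+l)/n}\le\varphi_j(u)/u\le\sigma_j .
\end{equation}
Hence $\sqrt{x/n}\le\theta+\varphi_j(u)/u\le w\le u$, and so
\[
\eu^{-l}\sqrt{x/n}+x/n\le4\bigl(\varphi_j(u)+u\theta\bigr)\le4uw .
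\]
For $v:=\sup_{h\in\cH_{j,l}}\|h\|_D$, inequalities \eqref{eq:tal} and \eqref{eq:subroot} now give $v^2\le Cu\max\{u,v\}$. Thus $v\le Cu$, and $\Rad_D\cH_{j,l}\le C\varphi_j(u)$. Given $h\in\cH_j$, we choose $u:=\|h\|_P+w$ and obtain from \eqref{eq:tal}
\begin{equation}\label{eq:loc}
|\E_Ph-\E_Dh|+\bigl|\|h\|_P^2-\|h\|_D^2\bigr|\le C\bigl(\varphi_j(u)+u\theta\bigr)\le Cuw .
\end{equation}
In particular, $u^2\le2\|h\|_D^2+Cuw$ and $\|h\|_D^2\le Cu^2$, so that
\begin{equation}\label{eq:equiv}
C^{-1}(\|h\|_P+w)\le\|h\|_D+w\le C(\|h\|_P+w).
\end{equation}
By subadditivity, $\varphi_j(u)\le C\varphi_j(\|h\|_D+\sigma_j)+C\varphi_j(\theta)$. Moreover,
\[
\varphi_j(\theta)\le\sigma_j^2+\theta^2,\qquad u\theta\le\theta\|h\|_P+\sigma_j^2+2\theta^2,\qquad\sigma_j^2\le\varphi_j(\|h\|_D+\sigma_j).
\]
Inserting these bounds into \eqref{eq:loc} proves \eqref{eq:dev1}.

Now let $d_j,\theta\le1$ and write $\chi(\sigma):=d_j^{1+\bar\gamma}\sigma^{1-\bar\gamma}$. Taking the product of a net of $[0,1]$ with two nets of $\eu^jB_F$, and using the Lipschitz continuity of the clipped loss, we find
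\[
e_{3i}(\cH_j,L_2(D))\le K\eu^je_i(\mathrm{id}:F\to L_2(D_X))+2^{1-i}.
\]
Passing to a subset at most doubles entropy numbers, so \eqref{eq:dudley} applies to $\cH_{j,l}$ with $a'=K\eu^j$. It shows that $\E\Rad_D\cH_{j,l}\le K\chi(\eu^{-l})$ whenever $\eu^{-l}\ge d_j$. Furthermore,
\begin{equation}\label{eq:log}
\sqrt{\frac{1+j+\ln_+(1/\sigma)}n}\le\frac{K\eu^{\bar\gamma j}}{\sqrt n\,\min\{\sigma,1\}^{\bar\gamma}}\le\frac{Kd_j^{1+\bar\gamma}}{\min\{\sigma,1\}^{\bar\gamma}},\qquad\sigma>0 .
\end{equation}
Thus $\sigma_j\le\max\{1,\varphi_j(1)\}\le K$, and therefore $w\le K$.

Let $\sigma\in[w+d_j,w+2]$. By \eqref{eq:log}, the second summand of $\varphi_j(\sigma)$ is at most $K\chi(\sigma)$. By \eqref{eq:equiv}, the first summand is at most $\Rad_D\cH_{j,l}$ for $l=l(C\sigma)$. By \eqref{eq:radconc}, this is at most $K\chi(\sigma)+C\theta^2+C(j+l)/n$. Moreover, \eqref{eq:weights} gives $(j+l)/n\le\sigma\sqrt{(j+l)/n}$, which is bounded by the second summand. Altogether,
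\[
\varphi_j(\sigma)\le K\bigl(\chi(\sigma)+\theta^2\bigr),\qquad\sigma\in[w+d_j,w+2].
\]
For $\sigma=w+d_j$ this yields $\sigma_j^2\le K(d_j(\sigma_j+\theta+d_j)+\theta^2)$, and hence $\sigma_j\le K(d_j+\theta)$. Finally, we take $\sigma=\|h\|_D+w+d_j$, which by \eqref{eq:equiv} is at most $K(\|h\|_P+d_j+\theta)$. This gives \eqref{eq:dev2}.
\end{proof}

\end{document}
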